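# A Derandomization Theorem for Randomized Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a Gaussian sketch, the randomized singular value decomposition is consistent: the mean of the computed projector has the left singular vectors as its eigenvectors (Chen, Huang and Wang, 2020). Independent random signs lose this property. We construct an explicit $n\times\ell$ sketch that uses $O(\log^6(n/\varepsilon))$ random bits, is applied to a vector in nearly linear time, and gives the Gaussian mean projector up to $\varepsilon$ for every input matrix. More generally, the construction reproduces the Gaussian expectation of bounded analytic statistics of the projector. With a longer, still polylogarithmic, seed it reproduces the distribution of the spectral error, of each computed singular value and of each canonical angle, to any fixed relative resolution. Nothing is assumed about the spectrum, the singular vectors or the oversampling.

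## 1. Introduction

Low-rank approximation of a large matrix usually starts from its singular value decomposition (SVD). Let $A=U\Sigma V^\top$ be a real $m\times n$ matrix with $m\le n$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $A_k=U_k\Sigma_kV_k^\top$ be its rank-$k$ truncation. The randomized SVD (rSVD) approximates $A_k$ from a random sample of the column space.

> **Algorithm 1** (rSVD; Rokhlin et al., 2009; Halko et al., 2011).
> *Input:* $A$, a rank $k$, a sketch size $\ell=k+p<m$, an exponent $q\ge0$.
> 1. Draw an $n\times\ell$ sketch $\Omega$.
> 2. Find an orthonormal basis $Q$ of the range of $(AA^\top)^qA\Omega$.
> 3. Return $\widehat A_k=Q\,(Q^\top A)_k$.

Write $P=QQ^\top$, and write $P_*$ for this projector when $\Omega$ has i.i.d. standard Gaussian entries. For distinct positive singular values, Chen, Huang and Wang (2020) proved that
$$E(P_*)=U\Lambda U^\top,\qquad \Lambda=\operatorname{diag}(\lambda_i),\qquad 1>\lambda_1>\dots>\lambda_m>0. \tag{1}$$
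Averaging projectors therefore recovers the singular vectors in the right order, which is the basis of the integrated SVD (Chen et al., 2016). In their experiments, (1) failed for four other entry distributions, including random signs, and they called for further study of the law of $\Omega$. The Gaussian law is also the benchmark for accuracy, since it is minimax for $E\|(I-P)A\|_F^2$ (Epperly and Webber, 2026).

Existing comparisons with this benchmark restrict the input. Dereziński et al. (2020) treat i.i.d. sub-Gaussian sketches under a stable-rank condition. Yang (2026) treats general sketches of fixed width when $V$ is random.

Published constructions that save random bits aim at bounds rather than at the Gaussian law. Subspace embeddings with polylogarithmic seeds oversample by at least a constant factor (Nelson and Nguyen, 2013; Chenakkod et al., 2024). Algebraic rank condensers preserve rank, with no control of conditioning (Forbes and Guruswami, 2015). For the related problem of making a square matrix well conditioned, Chenakkod et al. (2026) use $O(n\log n)$ bits.

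In this article, we show that polylogarithmically many coin flips can imitate the Gaussian rSVD on every input, even with no oversampling. The obstacle is that $P$ is a rational function of $\Omega$ of degree $2\ell$. If $A$ has a large gap after $\sigma_\ell$, the error is governed by the smallest singular values of a square random matrix, which the usual low-moment arguments do not resolve.

We therefore choose the range of $\Omega$ in $O(\log n)$ stages, each of which settles a quarter of the remaining dimensions. The key fact is that a statistic, once averaged over the later stages, is essentially analytic in the current stage, on a ball whose radius does not depend on $A$.

Three tools come from earlier work. Gradual dimension reduction by orthogonal designs was used for spherical caps by Kothari and Meka (2015). The replacement of many small moment-matching steps, one at a time, follows Kane (2011). The designs are those of O'Donnell et al. (2023).

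## 2. Main theorem

Throughout, $\|\cdot\|$ is the spectral norm, $\top$ is the transpose without conjugation, and $c,C$ are positive absolute constants that may change from line to line.

Call $f$ a **$\rho$-test** if it is holomorphic and satisfies $|f|\le1$ on the set of complex square matrices
$$\{X:\ \|X-X_0\|<\rho\ \text{ for some real symmetric } X_0 \text{ with } 0\preceq X_0\preceq I\}.$$
For example, if $u_i,v_i$ are real unit vectors, then $\prod_{i\le j}\frac23u_i^\top Xv_i$ is a $\frac12$-test. Tests thus include the moments of $P$.

**Theorem 2.1.** *Let $1\le\ell<n$, let $\varepsilon,\rho\in(0,\frac12]$, and put $L=\log(n/(\varepsilon\rho))$. Algorithm 2 below uses $O(\rho^{-2}L^6)$ random bits and defines a rational $n\times\ell$ matrix $\Omega$ with orthonormal columns. Given the bits, $\Omega$ or $\Omega^\top$ can be applied to a vector in $n\rho^{-2}L^{O(1)}$ arithmetic operations. For every real matrix $A$ with $n$ columns, every $q\ge0$ and every $\rho$-test $f$,*
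$$|Ef(P)-Ef(P_*)|\le\varepsilon. \tag{2}$$

The construction uses the following result of O'Donnell et al. (2023, Theorems 1.1 and 1.2, Corollary 2.12). Let $s$ be a large power of two, let $t$ be even, and let $0<\gamma<\frac12$. From $O(t\log s+\log(1/\gamma))$ bits one can generate $H\in O(s)$ such that every monomial of degree $t$ in its entries has mean within $\gamma$ of its Haar mean. The matrix $H$ is a product of $(t\log(s/\gamma))^{O(1)}$ rational orthogonal matrices with at most two nonzero entries per row. A description of these factors is computed in time $(t\log(s/\gamma))^{O(1)}$.

*Parameters.* Let $r=c_0\rho/\log n$. Choose $\delta\in[r/4,r/2]$ with $\cot(\delta/2)$ an integer, so that $\sin\delta$ and $\cos\delta$ are rational. Put
$$d=\lceil C_1L\rceil,\qquad N_0=b=C_2d,\qquad T=\lceil C_2d/\delta^2\rceil,\qquad\gamma=n^{-C_2d}.$$
We fix a small constant $c_0$, then a large integer $C_2$, and finally a large constant $C_1$.

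*Steps.* For $N>N_0$, let $s$ be the power of two in $(N/2,N]$. Fix a list of 16 subsets of $\{1,\dots,N\}$, each of size $s$, such that every pair of indices lies in one of them. To obtain it, split the indices into five nearly equal intervals, enlarge the ten unions of two intervals, and repeat six of the sets.

To draw a *step* $R\in SO(N)$, choose a set $\mathcal I$ uniformly from the list, and draw $H$ independently with degree $4d$ and error $\gamma$. On the coordinates in $\mathcal I$, put
$$R=\cos\delta\,I+\sin\delta\,J,\qquad J=H\begin{pmatrix}0&I\\-I&0\end{pmatrix}H^\top .$$
On the other coordinates, $R$ is the identity. Then $\|R-I\|\le\delta$. An *ideal step* $R^*$ is defined in the same way with $H$ Haar distributed.

*Small matrices.* A Haar matrix in $SO(N)$ is a product of $N(N-1)/2$ plane rotations with independent angles. Each angle is uniform on $[0,2\pi]$ or has density proportional to $\sin^j\theta$ on $[0,\pi]$, with $j<N$ (Hurwitz; see Diaconis and Forrester, 2017). A *rounded Haar matrix* replaces each angle by its quantile at a uniformly random multiple of $2^{-b}$ in $[0,1)$. This value is moved by at most $2^{-b}$ to make its sine and cosine rational. Bisection does this in time polynomial in $N$ and $b$.

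> **Algorithm 2.** The sketch $\Omega$ consists of the first $\ell$ columns of $\mathrm{Rot}(\ell,n)$. For $1\le a<N$, the matrix $\mathrm{Rot}(a,N)$ is defined as follows, with fresh bits at each call.
> 1. If $N\le N_0$, return a rounded Haar matrix.
> 2. Let $M=\lceil3N/4\rceil$, and let $O=R_1\cdots R_T$ be a product of independent steps.
> 3. If $a\le N/2$, return $O\cdot\operatorname{diag}(\mathrm{Rot}(a,M),\,I_{N-M})$.
> 4. Otherwise, return $O\cdot\operatorname{diag}(I_{N-M},\,\mathrm{Rot}(a-N+M,M))$.

**Proof of Theorem 2.1.** The recursion has $O(\log n)$ levels. Each level has $T=O(\rho^{-2}L^3)$ steps, and each step uses $O(L^2)$ bits. The rounded Haar matrix uses $O(L^3)$ bits. Applying a step in dimension $N$ costs $NL^{O(1)}$ operations. This gives the stated counts, and it remains to prove (2).

**(a)** *We restate (2) in terms of subspaces.* Let $P_{\mathcal E}$ be the orthogonal projector onto a subspace $\mathcal E$. For a random $a$-dimensional subspace $\mathcal E$ of $\mathbb R^N$, define
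$$\Delta(\mathcal E)=\sup_{B,f}\,|Ef(P_{B\mathcal E})-Ef(P_{B\mathcal E_*})|.$$
Here $\mathcal E_*$ is a uniformly distributed $a$-dimensional subspace, $B$ ranges over real invertible matrices, and $f$ ranges over $\rho$-tests.

Tests remain tests under the substitutions $X\mapsto I-X$ and $X\mapsto HXH^\top$, where $H$ is any real matrix with $\|H\|\le1$. We may therefore restrict the supremum to $B=\Sigma V^\top$, with $V$ orthogonal and $\Sigma$ positive, diagonal and nonincreasing. Since $P_{B\mathcal E^\perp}=I-P_{B^{-\top}\mathcal E}$, we also have
$$\Delta(\mathcal E^\perp)=\Delta(\mathcal E). \tag{3}$$

The bound $\Delta(\mathcal E)$ applies to every real $B$ with $N$ columns. If $B$ has full column rank, this follows from its QR factorization. In general, apply that case to $\binom{B}{tI}$ and test the upper left block of the projector. This block converges to $P_{B\mathcal E}$ as $t\to0$, so bounded convergence applies. Taking $B=(AA^\top)^qA$, it suffices to show that $\Delta(\operatorname{range}\Omega)\le\varepsilon$.

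In parts (b)–(d), we assume $N_0<N\le n$ and $a\le N/2$. We put $M=\lceil3N/4\rceil$ and $h=\lceil5N/8\rceil$. For an $N\times M$ matrix $W$, let $W'$ be its first $h$ rows and $W''$ its remaining rows. Call a real $W$ *regular* if it has orthonormal columns and $\sigma_h(W')\ge1/100$.

For $i\ge j$, the singular values of an $i\times j$ Gaussian matrix lie within $\sqrt j+u$ of $\sqrt i$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence a uniformly distributed $W$ with orthonormal columns satisfies
$$\Pr\{\sigma_h(W')<1/50\}\le Ce^{-cN}\le e^{-d}. \tag{4}$$
Indeed, $W'$ is distributed as the first $M$ columns of $(GG^\top)^{-1/2}G$ for an $h\times N$ Gaussian $G$, and $(\sqrt{3/4}-\sqrt{5/8})/(1+\sqrt{5/8})>1/25$.

**(b)** *We show that averaging over the later stages gives an analytic function, uniformly in the spectrum.* Fix a $\rho$-test $f$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ with $\sigma_1\ge\dots\ge\sigma_N>0$. For real $W$ of rank $M$, put
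$$F(W)=Ef\big(P_{\operatorname{range}(\Sigma WG)}\big),$$
where $G$ is an $M\times a$ Gaussian matrix. We claim that for every regular $W_0$ there is a holomorphic function $\widetilde F$ on the complex ball $\|W-W_0\|<r$ such that
$$|\widetilde F|\le1\ \text{ on the ball},\qquad|F-\widetilde F|\le e^{-d}\ \text{ at its real points}. \tag{5}$$

Let $w=\|W-W_0\|<r$. Write $W_0'W_0'^\top=S_0S_0^\top$ with $S_0$ lower triangular. Then $\|S_0\|\le1$ and $\|S_0^{-1}\|\le100$. The complex symmetric matrix
$$D=S_0^{-1}W'W'^\top S_0^{-\top}-I$$
has norm at most $Cw$.

On the convex set of symmetric $D$ with $\|D\|<1$, no leading principal minor of $I+D$ vanishes. The Cholesky recursion therefore defines a holomorphic lower triangular matrix $\Gamma(D)$ with $\Gamma\Gamma^\top=I+D$ and $\Gamma(0)=I$. It is real when $D$ is real. Differentiating $\Gamma_t=\Gamma(tD)$ gives
$$\dot\Gamma_t=\Gamma_t\operatorname{low}(\Gamma_t^{-1}D\Gamma_t^{-\top}),$$
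where $\operatorname{low}$ keeps the strictly lower part and half of the diagonal.

Splitting the lower triangle into dyadic blocks shows that $\|\operatorname{low}(X)\|\le C\log n\,\|X\|$. Thus $\|\dot\Gamma_t\|\le Cw\log n$ as long as $\|\Gamma_t-I\|\le\frac12$. Since $c_0$ is small, this holds up to $t=1$. Define
$$S=S_0\Gamma(D),\qquad Z=W'^\top S^{-\top},$$
and let the subscript 0 denote values at $W_0$. Then $S$ is lower triangular, $SS^\top=W'W'^\top$, and
$$\|SS_0^{-1}-I\|+\|Z-Z_0\|\le Cw\log n. \tag{6}$$

Take independent Gaussian matrices $G_1$ and $G_2$, of sizes $h\times a$ and $M\times a$. Put
$$G(W)=ZG_1+(I-ZZ^\top)G_2,\qquad Y=\Sigma\,W\,G(W).$$
For real $W$, the columns of $Z$ are orthonormal, so $G(W)$ is a standard Gaussian matrix. For all $W$ in the ball, $W'Z=S$ and $W'ZZ^\top=W'$. Hence $W'G(W)=SG_1$.

Let $\mathcal G$ be the event that $\|G_1\|,\|G_2\|\le2\sqrt N$ and $\sigma_a(G_1)\ge\sqrt N/20$. It does not depend on $W$, and its probability is at least $1-e^{-d}$. Write $\Sigma=\operatorname{diag}(\Sigma',\Sigma'')$ with $\Sigma'$ of order $h$. On $\mathcal G$, every $x\in\mathbb C^a$ satisfies
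$$\|Y_0x\|\ge\|\Sigma'S_0G_1x\|\ge c\,\sigma_h\sqrt N\,\|x\|. \tag{7}$$

The first $h$ coordinates of $(Y-Y_0)x$ form the vector
$$\big[\Sigma'(SS_0^{-1}-I)\Sigma'^{-1}\big]\,\Sigma'S_0G_1x.$$
For lower triangular $X$, the matrix $\Sigma'X\Sigma'^{-1}$ is the entrywise product of $X$ with the matrix $\big(\min(\sigma_i^2,\sigma_j^2)/(\sigma_i\sigma_j)\big)_{ij}$. The latter is positive semidefinite with unit diagonal. Schur's inequality for entrywise products gives $\|\Sigma'X\Sigma'^{-1}\|\le\|X\|$.

By (6), the remaining coordinates of $(Y-Y_0)x$ have norm at most $Cw\log n\cdot\sigma_h\sqrt N\|x\|$. Combining the two parts with (6) and (7), we obtain
$$\|(Y-Y_0)x\|\le Cw\log n\,\|Y_0x\|. \tag{8}$$
The constant does not depend on $\Sigma$.

Let $K=(Y_0^\top Y_0)^{-1/2}$. The matrix $Y_0K$ has orthonormal columns, and (8) says that $\|YK-Y_0K\|\le Cw\log n$. The expression $\Pi(Y)=Y(Y^\top Y)^{-1}Y^\top$ is unchanged when $Y$ is replaced by $YK$. It is therefore holomorphic in $W$, and
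$$\|\Pi(Y)-\Pi(Y_0)\|\le Cw\log n<\rho.$$
Thus $\widetilde F(W)=E[\mathbf 1_{\mathcal G}f(\Pi(Y))]$ satisfies (5).

**(c)** *We show that a product of at least $T-1$ ideal steps can be coupled with a Haar matrix $O_*\in SO(N)$ at mean distance at most $e^{-2d}$.* We pass from a local to a global coupling, as in Oliveira (2009). Give $SO(N)$ the geodesic distance induced by the Frobenius norm. This distance is bi-invariant, dominates the spectral distance, and is at most $\pi\sqrt N$.

Consider two points $x$ and $y=e^Xx$, where $X$ is small and skew-symmetric. Given $\mathcal I$, let $Y$ be half of the $\mathcal I\times\mathcal I$ block of $X$, extended by zeros. Move $x$ by an ideal step $R$, and move $y$ by $R'=e^YRe^{-Y}$, which has the same law. Then
$$R'y(Rx)^{-1}=I+Y+R(X-Y)R^\top+O(\|X\|_F^2).$$
The $\mathcal I\times\mathcal I$ block of the linear term is $Y+RYR^\top$. The rest has squared norm $\|X\|_F^2-4\|Y\|_F^2$. By the parallelogram law, the linear term has squared norm
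$$\|X\|_F^2-\sin^2\delta\,\|YJ-JY\|_F^2.$$

The group $O(s)$ acts irreducibly on skew-symmetric matrices, and the symmetric map $Y\mapsto JYJ^\top$ has trace $s/2$ on that space. Hence $E(JYJ^\top\mid\mathcal I)=Y/(s-1)$, and
$$E\big(\|YJ-JY\|_F^2\mid\mathcal I\big)=2\Big(1-\frac1{s-1}\Big)\|Y\|_F^2\ge\|Y\|_F^2.$$
The choice of the 16 sets gives $E\|Y\|_F^2\ge\|X\|_F^2/64$. The mean distance after the step is therefore at most $\kappa\|X\|_F+O(\|X\|_F^2)$, where $\kappa=\exp(-\sin^2\delta/128)$.

For arbitrary $x$ and $y$, subdivide a shortest geodesic and let the mesh tend to zero. The triangle inequality shows that one step contracts the 1-Wasserstein distance by $\kappa$. Haar measure is stationary, and $\pi\sqrt N\kappa^{T-1}\le e^{-2d}$. This proves the claim.

**(d)** *We bound the loss at one level of the recursion.* Let $\iota$ be a fixed $N\times M$ matrix with orthonormal columns. Let $\mathcal E'$ be a random $a$-dimensional subspace of $\mathbb R^M$, independent of $O=R_1\cdots R_T$. We claim that
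$$\Delta(O\iota\,\mathcal E')\le\Delta(\mathcal E')+CnT^2e^{-cd}. \tag{9}$$

Fix $f$ and $B=\Sigma V^\top$, and write $W(O)=V^\top O\iota$. Condition on $O$. By (a), replacing $\mathcal E'$ with a uniform subspace costs at most $\Delta(\mathcal E')$, and it turns the conditional expectation into $F(W(O))$. Moreover, $EF(W(O_*))=Ef(P_{B\mathcal E_*})$. We must therefore compare $EF(W(O))$ with $EF(W(O_*))$.

We start with a single step. Let $g$ be a polynomial of degree at most $2d$ with $|g(D)|\le K$ for all complex $D$ with $\|D\|\le\delta$. Then
$$|Eg(R-I)-Eg(R^*-I)|\le K\,20^{-d}. \tag{10}$$
To see this, note that $g$ has at most $N^{2j}$ coefficients of degree $j$, and Cauchy's estimate bounds each by $K(N/\delta)^j$. Given $\mathcal I$, each entry of $R-I$ is an even polynomial of degree at most two in $H$, whose coefficients have absolute sum at most $2\delta N$. Hence $g(R-I)$ is an even polynomial of degree at most $4d$ in $H$, with absolute coefficient sum at most $Kn^{Cd}$. Multiplying its terms by powers of $\sum_iH_{1i}^2=1$ makes it homogeneous of degree $4d$ and preserves a bound of this form. The choice of $\gamma$ gives (10).

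We now replace $R_1,\dots,R_T$ with independent ideal steps, one at a time. At time $t$, put
$$O_-=R_1^*\cdots R_{t-1}^*,\qquad O_+=R_{t+1}\cdots R_T,\qquad W_0=W(O_-O_+).$$
To see that $W_0$ is usually regular, consider the polynomial
$$\phi(W)=\operatorname{tr}\big[(I_h-W'W'^\top)^d\big].$$
It has degree $2d$ and modulus at most $N5^d$ for complex $W$ with $\|W\|\le2$. On real matrices with orthonormal columns, it is nonnegative and $2dN$-Lipschitz. Apply (10) to each factor of $O_+$, conditionally on the other factors, and then apply (c) and (4). This gives
$$E\phi(W_0)\le TN4^{-d}+2dNe^{-2d}+N(1-50^{-2})^d+Ne^{-d}.$$
If $W_0$ is not regular, then $\phi(W_0)\ge(1-100^{-2})^d$. Markov's inequality yields
$$\Pr\{W_0\text{ is not regular}\}\le CnTe^{-cd}. \tag{11}$$

Condition on $O_-$ and $O_+$, and suppose that $W_0$ is regular. By (5), the function
$$D\mapsto\widetilde F\big(V^\top O_-(I+D)O_+\iota\big)$$
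is holomorphic and bounded by one on $\|D\|<r$. Since $\delta\le r/2$, its homogeneous part of degree $j$ is bounded by $2^{-j}$ on $\|D\|\le\delta$. On that ball, its Taylor polynomial of degree $d$ is bounded by 2 and has error at most $2^{-d}$.

By (5) and (10), replacing $R_t$ with $R_t^*$ changes the conditional mean of $F$ by at most $C2^{-d}$. Together with (11), all $T$ replacements cost at most $CnT^2e^{-cd}$.

Finally, couple $R_1^*\cdots R_T^*$ with $O_*$ as in (c). Except with probability $2e^{-d}$, the matrix $W(O_*)$ is regular and the two rotations are within $e^{-d}<r$. In that case, (5) and the Schwarz lemma show that the two values of $F$ differ by at most $2e^{-d}+2e^{-d}/r$. Since $1/r\le T$, this proves (9).

**(e)** *We treat the last level.* Let $N\le\min(N_0,n)$ and $1\le a<N$. Quantile functions are monotone, so rounding changes each angle by at most $(2\pi+1)2^{-b}$ in mean. A rounded Haar matrix $\widetilde O$ can thus be coupled with $O_*$ so that
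$$E\|\widetilde O-O_*\|\le4N^22^{-b}\le e^{-8d}.$$

Fix $f$ and $B=\Sigma V^\top$. Let $X$ and $\widetilde X$ be the first $a$ columns of $V^\top O_*$ and $V^\top\widetilde O$. Partition $X=\binom{X_1}{X_2}$ with $X_1$ square, and partition the other matrices accordingly.

The matrix $X$ is distributed as $G(G^\top G)^{-1/2}$ for a Gaussian $G$, and in this representation $\|X_1^{-1}\|\le\|G\|_F\|G_1^{-1}\|_F$. The reciprocal norm of each row of $G_1^{-1}$ is distributed as $|N(0,1)|$. A union bound and Markov's inequality give $\|X_1^{-1}\|\le(Ne^d)^{3/2}\le e^{3d}$, except with probability $2Ne^{-d}$. Also, $\|\widetilde X-X\|\le e^{-7d}$ except with probability $e^{-d}$. When both bounds hold,
$$\|\widetilde X_2\widetilde X_1^{-1}-X_2X_1^{-1}\|\le4e^{-d}.$$

The range of $\Sigma X$ is the graph of $\Sigma_2X_2X_1^{-1}\Sigma_1^{-1}$, and $\|\Sigma_2\|\|\Sigma_1^{-1}\|\le1$. The projector onto the graph of a matrix is a 1-Lipschitz function of that matrix. By the Schwarz lemma, $f$ is $(2/\rho)$-Lipschitz on projectors. Hence the span of the first $a$ columns of $\widetilde O$ has $\Delta\le Cne^{-d}/\rho$.

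**(f)** *We combine the levels.* Let $\mathcal E_{a,N}$ be the span of the first $a$ columns of $\mathrm{Rot}(a,N)$. Lines 3 and 4 of Algorithm 2 give, respectively,
$$\mathcal E_{a,N}=O\binom{I_M}{0}\mathcal E_{a,M},\qquad\mathcal E_{a,N}^\perp=O\binom{0}{I_M}\mathcal E_{a-N+M,\,M}^\perp.$$
In each case the displayed subspace has dimension at most $N/2$. By (3) and (9), each level adds at most $CnT^2e^{-cd}$ to $\Delta$. With (e), we obtain
$$\Delta(\operatorname{range}\Omega)\le Cn^2T^2e^{-cd}.$$
Since $T\le Cd(\log n/\rho)^2$, this is at most $\varepsilon$ when $C_1$ is large. ∎

Theorem 2.1 holds for all inputs with the same sketch, and this lets us turn additive estimates into relative ones. Fix a matrix $\Psi$ with $m$ rows and a number $t>0$. Put
$$B=(t^2I+\Psi\Psi^\top)^{1/2},\qquad\Theta=B^{-1}\Psi\Psi^\top B^{-1},$$
so that $0\preceq\Theta\preceq I$. The Rayleigh quotient of $\Theta$ at $Bx$ is $\|\Psi^\top x\|^2/(t^2\|x\|^2+\|\Psi^\top x\|^2)$. For any subspace $\mathcal S$ of $\mathbb R^m$, the min-max principle gives
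$$\sigma_j\big(\Theta^{1/2}P_{B\mathcal S}\Theta^{1/2}\big)=\frac{\sigma_j(P_{\mathcal S}\Psi)^2}{t^2+\sigma_j(P_{\mathcal S}\Psi)^2},\qquad1\le j\le m, \tag{12}$$
where missing singular values are zero.

Let $P'$ be the rSVD projector for the input $B^{-1}(AA^\top)^qA$ with exponent zero. If $P_{\mathcal S}=P$, then $P_{B\mathcal S}=P'$. If $P_{\mathcal S}=I-P$, then $P_{B\mathcal S}=I-P'$. Theorem 2.1 thus applies to $P_{B\mathcal S}$ in both cases.

**Corollary 2.2** (consistency and accuracy). *Let $0<\varepsilon\le\frac12$. With $O(\log^6(n/\varepsilon))$ random bits, Algorithm 2 has the following properties for every $m\times n$ matrix $A$ with $\ell<m\le n$ and every $q$.*

*(a) We have $\|E(P)-E(P_*)\|\le\varepsilon$. If the singular values are distinct and positive, the projector $\overline P$ onto the $\ell$ leading eigenvectors of $E(P)$ satisfies*
$$\|\overline P-U_\ell U_\ell^\top\|\le\frac{\varepsilon}{1-\sigma_{\ell+1}^2/\sigma_\ell^2}.$$

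*(b) For every $\Psi$ and every positive $\mu\ge E\|(I-P_*)\Psi\|_F^2$,*
$$E\min\big\{\|(I-P)\Psi\|_F^2,\ \mu/\varepsilon\big\}\le(1+\varepsilon)^2\mu.$$

*(c) If $p\ge2$ and $\sigma_{k+1}>0$, there is an event $\mathcal A$ of probability at least $1-3\varepsilon$ such that*
$$E\big[\mathbf 1_{\mathcal A}\|A-\widehat A_k\|_F^2\big]\le\Big(1+(1+\varepsilon)^2\frac k{p-1}\Big)\|A-A_k\|_F^2.$$

**Proof.** Use Theorem 2.1 with $\rho=\frac12$ and the tests $\frac23u^\top Xv$. Choose its accuracy so that $\|E(P)-E(P_*)\|\le c\varepsilon^3/n^2$ for all inputs, with $c$ small.

(a) By the Davis–Kahan theorem, it suffices to show that $\lambda_\ell-\lambda_{\ell+1}\ge c(1-\theta)/n^2$ in (1), where $\theta=\sigma_{\ell+1}^2/\sigma_\ell^2$. Power iterations only decrease $\theta$, so let $q=0$.

We use the exchange argument of Chen, Huang and Wang (2020). Let $z_1,\dots,z_m$ be independent standard Gaussian vectors in $\mathbb R^\ell$, and put
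$$x=\sigma_\ell^2\,z_\ell^\top\Big(\sum_{i\ne\ell}\sigma_i^2z_iz_i^\top\Big)^{-1}z_\ell.$$
Then $\lambda_\ell=E[x/(1+x)]$. Exchanging $z_\ell$ and $z_{\ell+1}$ gives $\lambda_{\ell+1}\le E[\theta x/(1+\theta x)]$. Hence
$$\lambda_\ell-\lambda_{\ell+1}\ge(1-\theta)\,E\frac{x}{(1+x)(1+\theta x)}.$$
The Cauchy–Schwarz inequality, with a unit vector orthogonal to $z_1,\dots,z_{\ell-1}$, bounds $x$ below by a variable with law $\chi_1^2/\chi_{m-\ell}^2$. Keeping only the terms with $i\le\ell+1$ bounds $\theta x$ above by a variable with law $\chi_\ell^2/\chi_1^2$. Thus $x\ge c/n$ and $\theta x\le Cn$ hold together with probability at least $\frac12$, which gives the gap.

(b) Take $P_{\mathcal S}=I-P$ and $t^2=\mu/\varepsilon^2$. Put $e=\|(I-P)\Psi\|_F^2$ and $\psi=t^2\operatorname{tr}(\Theta P_{B\mathcal S})$. By (12),
$$\frac{\min\{e,\mu/\varepsilon\}}{1+\varepsilon}\le\frac{t^2e}{t^2+e}\le\psi\le e.$$
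The same holds for the Gaussian counterpart $\psi_*$. Since $\psi$ is affine in $P'$,
$$E\psi\le E\psi_*+t^2m\varepsilon^3/n^2\le(1+\varepsilon)\mu.$$

(c) The matrix $\widehat A_k$ is the best Frobenius approximation of rank at most $k$ with columns in the range of $P$. Therefore
$$\|A-\widehat A_k\|_F^2\le\|A-PA_k\|_F^2=\|A-A_k\|_F^2+\|(I-P)A_k\|_F^2.$$
For a Gaussian sketch $G$, the range of $P_*$ contains the columns of $(AA^\top)^qAG(V_k^\top G)^+\Sigma_k^{-2q}V_k^\top$. Subtracting $A_k$ from this matrix gives
$$\|(I-P_*)A_k\|_F\le\|(A-A_k)G(V_k^\top G)^+\|_F.$$
The right side has mean square $\mu=\frac k{p-1}\|A-A_k\|_F^2$ (Halko et al., 2011, Propositions 10.1 and 10.2). Apply (b) with $\Psi=A_k$, and let $\mathcal A=\{e<\mu/\varepsilon\}$. By Markov's inequality, its complement has probability at most $\varepsilon(1+\varepsilon)^2\le3\varepsilon$. ∎

The next corollary compares whole distributions. The choice $\Psi=A$ covers the computed singular values and the spectral error $\|(I-P)A\|$. The choice $\Psi=U_k$ covers the cosines and sines of the canonical angles between the ranges of $U_k$ and $Q$.

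**Corollary 2.3** (distributions). *Let $\varepsilon,\eta\in(0,\frac12]$. With $O(\eta^{-2}\log^8(n/(\varepsilon\eta)))$ random bits, Algorithm 2 has the following property for every $A$ with $m\le n$ and every $q$, $\Psi$ and $j$. Let $\xi$ be either $\sigma_j(P\Psi)$ or $\sigma_j((I-P)\Psi)$, and let $\xi_*$ be its Gaussian counterpart. Then, for all $u>0$,*
$$\Pr\{\xi_*\le e^{-\eta}u\}-\varepsilon\ \le\ \Pr\{\xi\le u\}\ \le\ \Pr\{\xi_*\le e^{\eta}u\}+\varepsilon.$$

**Proof.** We build an analytic substitute for the $j$th eigenvalue. Put $\beta=10\eta^{-1}\log n$ and $\rho=c\eta/\log(n/\varepsilon)$, with $c$ small enough that $\beta\rho\le1$. Let $e_j$ denote the $j$th elementary symmetric function of the eigenvalues of an $m\times m$ matrix. Define
$$g(X)=\frac1\beta\log\frac{e_j(\exp(\beta X))}{e_{j-1}(\exp(\beta X))}.$$
For positive eigenvalues $y_1\ge\dots\ge y_m$, we have $y_j/j\le e_j/e_{j-1}\le\sum_{i\ge j}y_i$. Hence $|g(X)-\sigma_j(X)|\le\eta/10$ for real $X\succeq0$.

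Suppose that $X$ is within $\rho$ of a real symmetric matrix. Its eigenvalues are then within $\rho$ of the real line. The eigenvalues $y_i$ of $\exp(\beta X)$ therefore lie in the convex sector $\mathcal C=\{z\ne0:|\arg z|<\beta\rho\}$.

By the Gauss–Lucas theorem, the $(m-j)$th derivative of $\prod_i(z+y_i)$ has roots $-w_1,\dots,-w_j$ with all $w_i\in\mathcal C$. Its value and logarithmic derivative at zero show that $e_j\ne0$ and
$$(m-j+1)\,\frac{e_{j-1}}{e_j}=\sum_i\frac1{w_i}\in\mathcal C.$$
Thus $g$, defined with the principal logarithm, is holomorphic at $X$ and satisfies $|\operatorname{Im}g(X)|<\rho$.

The standard normal distribution function $\Phi$ is entire, and $|\Phi|\le2$ on the strip $|\operatorname{Im}z|\le1$. Consequently,
$$f(X)=\frac12\,\Phi\left(\frac{1/2-g(\Theta^{1/2}X\Theta^{1/2})}{\rho}\right)$$
is a $\rho$-test, and $0\le2f\le1$ on projectors.

Use (12) with $t=e^{\eta/2}u$. If $\xi\le u$, the value in (12) is at most $\frac12-\frac\eta5$, so $2f(P_{B\mathcal S})\ge1-\varepsilon/4$. If $\xi>e^\eta u$, that value is at least $\frac12+\frac\eta5$, so $2f(P_{B\mathcal S})\le\varepsilon/4$. The same implications hold for the Gaussian sketch. Theorem 2.1 with accuracy $\varepsilon/4$ gives the upper bound. Exchanging the two sketches gives the lower bound. ∎

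## 3. An example

We compare two discrete sketches on a matrix for which the calculation can be done in closed form. Fix $\ell$ and let $n$ be large. Let $V$ rotate the first two coordinates by $\pi/8$ and fix the others. Take $q=0$ and
$$A=\Sigma V^\top,\qquad\Sigma^2=\operatorname{diag}(4n/\ell,\ n/\ell,\ 1,\dots,1).$$
Here $U=I$. Changing the sign of one row of $V^\top G$, for Gaussian $G$, shows that $E(P_*)$ is diagonal.

### 3.1. The sketch of Algorithm 2

Take $\varepsilon=n^{-10}$ in Corollary 2.2. The sketch uses $O(\log^6n)$ bits, and every off-diagonal entry of $E(P)$ has modulus at most $n^{-10}$.

### 3.2. A sketch of independent signs

This sketch uses $n\ell$ bits. Let $\zeta$ be the inner product of its first two rows, divided by $\ell$. The law of $\zeta$ is symmetric, with $|\zeta|\le1$ and $E\zeta^2=1/\ell$.

The Gram matrix of the remaining rows, divided by $n$, converges to $I_\ell$. By the Woodbury identity, the leading $2\times2$ block of $P$ converges to $K(I+K)^{-1}$, where
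$$K=\begin{pmatrix}4+2\sqrt2\,\zeta&\sqrt2\,\zeta\\ \sqrt2\,\zeta&1-\zeta/\sqrt2\end{pmatrix}.$$
Averaging over the sign of $\zeta$ gives
$$\lim_{n\to\infty}E(P_{12})=E\,\frac{\sqrt2\,\zeta}{10+3\zeta/\sqrt2-4\zeta^2}=-E\,\frac{3\zeta^2}{(10-4\zeta^2)^2-9\zeta^2/2}\le-\frac{3}{100\,\ell}.$$
For $\ell=2$, the limit is $-1/21$. For large $n$, independent signs thus use more randomness than Algorithm 2 and still leave a bias that does not vanish.

## 4. Discussion and conclusion

Theorem 2.1 gives an explicit finite family of sketches that imitates the Gaussian rSVD on all matrices at once. Consistency, the Gaussian error constant and the distributions in Corollary 2.3 all survive, up to the stated tolerances, with polylogarithmically many random bits. The sketch can be stored or transmitted as its seed.

Some error is unavoidable. Suppose that a sketch of full column rank is generated from $s$ bits, and fix one of its outcomes. Choose an invertible $A$ whose first right singular vector is orthogonal to that outcome, and let $\sigma_{\ell+1}/\sigma_\ell\to0$. Then $u_1^\top E(P_*)u_1\to1$, while $u_1^\top E(P)u_1\le1-2^{-s}$. Corollary 2.2(a) therefore requires $s\ge\log_2(1/\varepsilon)$. For inverse polynomial accuracy, our seed length is optimal up to the exponent of the logarithm. Similar inputs make the mean error ratio of a finite sketch unbounded, as Yang (2026) observes for a cosine sketch, so the event in Corollary 2.2(c) cannot be removed.

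The constants and exponents are large, and we do not claim a practical speedup. Two questions remain open. One is whether an explicit seed of length $O(\log(n/\varepsilon))$ suffices for consistency. The other is whether the factor $\eta^{-2}$ in Corollary 2.3 can be replaced by a power of $\log(1/\eta)$, which would also capture the fine fluctuations of singular values that concentrate.
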